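# A Weighting Function for the High-Degree Savitzky-Golay Filter in Coloured Noise

Claude

*Autonomous unpublished manuscript*

2027 January

**Abstract**

The Savitzky-Golay filter fits a polynomial with $n$ coefficients to $q$ equally spaced measurements. Constant residual weights are optimal for white noise, and quadratic weights are optimal for differenced white noise. This paper finds the weights that belong to other noise spectra when the degree is high. With the window scaled to $(-1,1)$ and $t=n/(q+1)$, the weight at $x$ is the reciprocal of the spectral density at the frequency $2\arcsin(t/\sqrt{1-x^2})$, wherever that frequency is defined. For spectra that are positive and smooth on the scale of the filter cutoff, every linear estimate from this fit has variance within a factor $1+K/n^2$ of the best linear unbiased estimate, uniformly in $q$. When $n/q$ has a limit in $(0,1)$, the asymptotic cost of other symmetric weights is found exactly, under regularity conditions, for the leading coefficient and for the midpoint value. In the same limit this determines the best possible tradeoff between noise reduction and smoothness.

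## 1 Introduction

The filter of Savitzky and Golay [1], abbreviated S-G, is usually derived with equal weights on the residuals. Turton [2] improved its stopband with triangular weights. Oxby [3] then showed that quadratic weights minimize the variance of the first difference of the filtered noise. He also gave approximate formulas comparing the three choices, in which the ratio of degree to window length appears.

Oxby's criterion is proportional to the output variance for noise with spectral density $1-\cos\omega$. His result therefore pairs one spectrum with one weighting function. This paper asks what rule pairs a general spectrum with its weighting function, and what it costs to depart from that rule.

For differenced white noise of integer order, exactly optimal weights go back to Henderson [4] and Greville [5]. Luati and Proietti [6] derived them from a criterion for the equality of weighted and generalized least squares. For a fixed degree and a long window, only the behaviour of the spectrum at zero frequency matters. Grenander [7] showed that constant weights are then asymptotically efficient for positive continuous spectra, and Dahlhaus [8] found efficient weights for long-memory noise. Sidorenko and Riedel [9] characterized, by counting sign changes, the individual filters that arise from some nonnegative weighting. Kennedy [10] designed S-G filters for general coloured noise by inverting the covariance matrix, and remarked in [11] that the weighting function of such a filter is unknown.

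Here an explicit weighting function is obtained for high degree. It serves for all evaluation points and all derivatives at once, and it depends on the whole stopband of the spectrum. The results are stated in Section 3, proved in Sections 4 to 6, and applied to Oxby's comparisons in Section 7.

The proof starts from the eigenvector calculation in [3]. Sections 5 and 6 also borrow the method of right limits of recurrence matrices, as used by Breuer and Duits [12], and Szegő's factorization of a weight [13].

## 2 The Weighted Filter in Coloured Noise

The sample positions are

$$x_j=\frac{2j}{q+1}-1\qquad(j=1,\dots,q).\tag{2.1}$$

The measurements are the values of a polynomial of degree less than $n$, where $1\le n<q$, plus stationary noise of mean zero. The noise has an even, $2\pi$-periodic spectral density $f$ and covariance matrix

$$C_{jk}=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\cos\big((j-k)\omega\big)\,d\omega .\tag{2.2}$$

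A filter with coefficient vector $c$ has output variance $\operatorname{var}(c)=c^TCc$. Let $T$ be the tridiagonal matrix with $2$ on the diagonal and $-1$ beside it. The choice $f=1$ gives Oxby's error reduction ratio $r=c^Tc$. The choice $f=1-\cos\omega$ gives his smoothing parameter $s=c^TTc/2$.

Polynomials will be identified with their vectors of values. Let $P$ be the orthogonal projection onto those of degree less than $n$, and let $Q=I-P$. Any value, derivative or coefficient of such a polynomial $p$ can be written as $u^Tp$. A filter $c$ estimates it without bias exactly when $Pc=Pu$.

For a positive definite matrix $V$, the unbiased filter minimizing $c^TVc$ is characterized by $QVc=0$. It is

$$c=Pu-(QVQ)^{-1}QVPu,\tag{2.3}$$

where the inverse is taken on the range of $Q$. The choice $V=C$ gives the best linear unbiased filter, $c_*$. If $W$ is diagonal with positive elements $w(x_j)$, the choice $V=W^{-1}$ gives the weighted S-G filter

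$$c_w=WP(PWP)^{-1}Pu .\tag{2.4}$$

Since $c_w-c_*$ lies in the range of $Q$ and $QCc_*=0$,

$$c_w-c_*=(QCQ)^{-1}QCc_w,\qquad \operatorname{var}(c_w)-\operatorname{var}(c_*)=\operatorname{var}(c_w-c_*).\tag{2.5}$$

The Gram polynomials $\phi_0,\dots,\phi_{q-1}$ are the orthonormal polynomials for constant weights, with positive leading coefficients. They are alternately symmetric and antisymmetric. Write $\phi_k(j)$ for the $j$th element and $X=\operatorname{diag}(x_j)$. These are Hahn polynomials with both parameters zero, so by [14, §9.5]

$$X\phi_k=a_{k+1}\phi_{k+1}+a_k\phi_{k-1},\qquad a_k^2=\frac{k^2}{4k^2-1}\,\frac{q^2-k^2}{(q+1)^2},\tag{2.6}$$

$$j(q-j)\big[\phi_k(j+1)-\phi_k(j)\big]-(j-1)(q-j+1)\big[\phi_k(j)-\phi_k(j-1)\big]=-k(k+1)\phi_k(j).\tag{2.7}$$

With $[A,B]=AB-BA$, Equation 2.6 gives

$$[X,P]=-[X,Q]=a_n\big(\phi_n\phi_{n-1}^T-\phi_{n-1}\phi_n^T\big).\tag{2.8}$$

Norms of vectors are Euclidean, and norms of matrices are operator norms.

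## 3 The Matched Weighting Function

For $0<\tau<1$ put $\beta=\sqrt{1-\tau^2}$ and define

$$\omega(x)=2\arcsin\frac{\tau}{\sqrt{1-x^2}}\quad(|x|\le\beta),\qquad \omega_c=\omega(0).\tag{3.1}$$

Freezing the coefficients in Equation 2.7 suggests the meaning of this function: it is the frequency at which $\phi_n$ oscillates near $x$ when $n/q\approx\tau$. It rises from the cutoff $\omega_c$ at the centre of the window to $\pi$ at $x=\pm\beta$.

A weighting function will be called *matched* to $f$ if

$$w(x)=\frac{\text{constant}}{f(\omega(x))}\qquad(|x|\le\beta).\tag{3.2}$$

White noise gives constant weights, and $f=1-\cos\omega$ gives Oxby's weights $1-x^2$. First-order autoregressive noise with coefficient $\alpha$ gives $(1-\alpha)^2+4\alpha\tau^2/(1-x^2)$, which increases away from the centre when $\alpha>0$.

**Result 1.** *Let $1\le n<q$ and $t=n/(q+1)$. Let $h$ be a positive $C^4$ function on $[0,1]$, and put*

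$$f(\omega)=h\!\left(\frac{t^2}{t^2+\sin^2(\omega/2)}\right),\qquad \frac1{w(x)}=h\!\left(\frac{1-x^2}{2-x^2}\right).\tag{3.3}$$

*Then, for every vector $u$,*

$$\operatorname{var}(c_w)\le\Big(1+\frac{K}{n^2}\Big)\operatorname{var}(c_*),\tag{3.4}$$

*where $K$ depends only on upper bounds for $\|h\|_{C^4}$ and $1/\min h$.*

The weights in Equation 3.3 are matched, with $\tau=t$. The result covers every fixed spectrum $f=\varphi(\sin^2(\omega/2))$ with $\varphi$ positive and $C^4$ on $[0,1]$, uniformly for $t$ bounded away from zero. To see this, extend $\varphi$ to a positive $C^4$ function that is constant for large arguments, and take $h(\eta)=\varphi(t^2/\eta-t^2)$.

It also covers windows much longer than the degree. For example, $h(\eta)=1+\eta$ describes white noise plus autoregressive noise with correlation length of order $q/n$.

The second result shows that Equation 3.2 is necessary and gives the cost of violating it. Define

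$$\rho(x)=\frac{w(x)f(\omega(x))}{w(0)f(\omega_c)},\qquad \langle g\rangle=\frac1{2\pi}\int_0^{2\pi}g(\beta\cos\theta)\,d\theta .\tag{3.5}$$

**Result 2.** *Let $q\to\infty$ with $n/q\to\tau\in(0,1)$. Let $f$ be a fixed integrable spectral density that is positive and $C^3$ except possibly at multiples of $2\pi$. Let $w$ be a fixed even, positive, locally Lipschitz function on $(-1,1)$, with $1/w$ bounded by a constant times a power of $1/(1-|x|)$.*

*(a) For the estimate of the leading coefficient,*

$$\frac{\operatorname{var}(c_w)}{\operatorname{var}(c_*)}\longrightarrow\frac{\langle\rho\rangle}{\exp\langle\log\rho\rangle}.\tag{3.6}$$

*(b) For the estimate of the midpoint value, with $q$ and $n$ odd,*

$$q\,\big[\operatorname{var}(c_w)-\operatorname{var}(c_*)\big]\longrightarrow\frac{\beta f(\omega_c)}{\pi}\left\langle\frac{\rho-1-\log\rho}{x^2}\right\rangle .\tag{3.7}$$

*The first limit is one, and the second is zero, exactly when $w$ is matched to $f$.*

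The last assertion follows from the two formulas by the strict concavity of the logarithm. Neither limit involves the spectrum below the cutoff or the weights outside $[-\beta,\beta]$.

## 4 The Efficiency of the Matched Weights

This section proves Result 1. The idea is that $C$ and $W^{-1}$ act almost identically on Gram polynomials of degree near $n$. The letter $K$ denotes constants with the dependence stated in Result 1.

Distance from degree $n$ is measured by the matrix $D$ with $D\phi_k=(1+|k-n|)\phi_k$. Let $L$ be the orthogonal projection onto the span of the $\phi_k$ with $k\ge n/2$. Then $LQ=Q$ and $\|(I-L)D^{-1}\|\le2/n$. Put

$$Y=I-X^2,\qquad G=4t^2T^{-1},\qquad Z=I-(I+Y)^{-1},\qquad R=I-(I+G)^{-1}.\tag{4.1}$$

Thus $W^{-1}=h(Z)$. Two standard identities for bounded self-adjoint operators will be used:

$$e^{i\xi A}-e^{i\xi B}=i\int_0^\xi e^{i(\xi-\zeta)A}(A-B)e^{i\zeta B}\,d\zeta,\qquad [e^{i\xi A},B]=i\int_0^\xi e^{i(\xi-\zeta)A}[A,B]e^{i\zeta A}\,d\zeta .\tag{4.2}$$

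**The diagonal matrices.** Equation 2.6 gives $\|[D,X]\|\le2$, so $\|[D,Y]\|\le4$. For any matrix $M$,

$$[Z,M]=(I-Z)[Y,M](I-Z),\qquad [R,M]=(I-R)[G,M](I-R).\tag{4.3}$$

Hence $\|[D,Z]\|\le4$. Both $\|DMD^{-1}\|$ and $\|D^{-1}MD\|$ are at most $\|M\|+\|[D,M]\|$. Also $[Y,Q]=-X[X,Q]-[X,Q]X$. Equations 2.8, 4.2 and 4.3 therefore give

$$\|D(I-Z)D^{-1}\|+\|D[Y,Q]D\|+\|D[Z,Q]D\|\le K,\tag{4.4}$$

$$\|De^{i\xi Z}D^{-1}\|\le1+4|\xi|,\qquad \|D[e^{i\xi Z},Q]\|\le K(1+|\xi|)^2.\tag{4.5}$$

**The eigenvectors of the quadratic weighting.** Let $p$ have degree $k<q$. The polynomial $(1-x^2)p(x)$ vanishes at $x_0=-1$ and $x_{q+1}=1$, so $TYp$ is its negative second difference. This has degree $k$, and its leading coefficient is that of $p$ multiplied by $4(k+1)(k+2)/(q+1)^2$.

The matrix $TY$ is self-adjoint for the inner product with weight $Y$. Its eigenvectors are therefore the orthonormal polynomials $\psi_k$ for that inner product, as observed in [3]. Consequently

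$$G\psi_k=(1+\mu_k)Y\psi_k,\qquad \mu_k=\frac{n^2}{(k+1)(k+2)}-1 .$$

If $B$ is the square matrix with columns $Y\psi_k$, then

$$Y=BB^T,\qquad G-Y=B\operatorname{diag}(\mu_k)B^T,\qquad \|B\|\le1.\tag{4.6}$$

By orthogonality, $\psi_k^TY\phi_l=0$ unless $l-2\le k\le l$. So in the Gram basis both $G$ and $Y$ connect only degrees that differ by at most two.

If $l\ge n/2$ and $k\ge0$ is in this range, then $k+1\ge n/4$, and so $|\mu_k|\le K(1+|l-n|)/n$. With its columns indexed by the Gram basis, $\operatorname{diag}(\mu_k)B^TLD^{-1}$ thus has at most three nonzero diagonals, whose elements are bounded by $K/n$. It follows that

$$\|(G-Y)LD^{-1}\|\le K/n,\qquad \|[G-Y,Q]\|\le K/n.\tag{4.7}$$

The second bound follows from the first because $P(G-Y)Q$ involves only the columns $n$ and $n+1$.

Now $R-Z=M(I-Z)$, where $M=(I+G)^{-1}(G-Y)$ has norm at most two. Splitting $D^{-1}$ into $LD^{-1}$ and $(I-L)D^{-1}$ gives $\|MD^{-1}\|\le K/n$. With Equation 4.4 this proves the first of the bounds

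$$\|(R-Z)D^{-1}\|\le K/n,\qquad \|[R-Z,Q]\|\le K/n.\tag{4.8}$$

For the second, start from $[R,Q]=(I-R)[G,Q](I-R)$. Replacing $[G,Q]$ by $[Y,Q]$ costs at most $K/n$. By Equation 4.4, $[Y,Q]$ is a bounded matrix multiplied on both sides by $D^{-1}$. The first bound and its transpose then allow each factor $I-R$ to be replaced by $I-Z$ at a cost of $K/n$. The result is $[Z,Q]$.

**The ends of the window.** Regard vectors in the window as elements of $\ell^2(\mathbb Z)$, with unit vectors $e_j$, and extend the matrices above by zero. Let $\widehat R$ be the convolution operator with frequency response $t^2/(t^2+\sin^2(\omega/2))$. Then $C$ is the compression of $h(\widehat R)$ to the window.

If $\widehat T$ is the negative second difference on $\mathbb Z$, then $\widehat R=(I+\widehat T/4t^2)^{-1}$. On the window, $R=(I+T/4t^2)^{-1}$. Applying $I+\widehat T/4t^2$ to $Ry$ shows that, for $y$ in the window,

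$$(\widehat R-R)y=(g^Ty)\,\widehat Re_0+(\tilde g^Ty)\,\widehat Re_{q+1}.\tag{4.9}$$

Here $g=(T+4t^2I)^{-1}e_1$, and $\tilde g$ is its reversal. Solving the recurrence for $g$ gives

$$g_j=\frac{\sinh(\nu(1-x_j))}{\sinh2\nu},\qquad \nu=(q+1)\operatorname{arsinh}t\in[n/2,\,n].$$

Consider the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho>1$. Bernstein's theorem [15, Theorem 8.2] states that a function analytic and bounded by $K$ inside it is within $2K\varrho^{-d}/(\varrho-1)$ of a polynomial of degree $d$ on $[-1,1]$.

Take $\varrho=e^{1/\sqrt n}$. Inside this ellipse $|\operatorname{Re}(1-x)|\le2+1/n$, so the function defining $g$ is bounded by an absolute constant. Taking $d=\lceil n/2\rceil-1$ gives

$$\|Lg\|=\|L\tilde g\|\le K\sqrt{qn}\,e^{-\sqrt n/2}.$$

Also $\|\widehat Re_j\|^2\le e_j^T\widehat Re_j=t/\sqrt{1+t^2}\le n/q$. Equation 4.9 now yields $\|(\widehat R-R)L\|\le Kne^{-\sqrt n/2}\le K/n$. Together with Equation 4.8 and the two properties of $L$, this gives

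$$\|(\widehat R-Z)D^{-1}\|\le K/n,\qquad \|[\widehat R-Z,Q]\|\le K/n.\tag{4.10}$$

**The passage to a general spectrum.** The first identity in Equation 4.2, with Equations 4.5 and 4.10, gives

$$\|(e^{i\xi\widehat R}-e^{i\xi Z})D^{-1}\|\le K(1+|\xi|)^2/n .$$

Apply the second identity to $[e^{i\xi\widehat R},Q]$. Replace $[\widehat R,Q]$ by $[Z,Q]$ using Equation 4.10. Then replace the two exponentials using Equation 4.4 and the bound just obtained. This gives

$$\|[e^{i\xi\widehat R}-e^{i\xi Z},Q]\|\le K(1+|\xi|)^3/n .$$

Extend $h$ and $1/h$ separately to compactly supported $C^4$ functions on the real line, with comparable norms. By the Cauchy-Schwarz inequality and Plancherel's theorem, their Fourier transforms are absolutely integrable against $(1+|\xi|)^3$, with integrals at most $K$. Integrate the last two bounds against the transform of $h$, and the second bound of Equation 4.5 against that of $1/h$. Compression to the window gives

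$$\|(C-h(Z))D^{-1}\|\le K/n,\qquad \|Q(C-h(Z))P\|\le K/n,\qquad \|DQWP\|\le K.\tag{4.11}$$

The first two bounds do not require $h$ to be positive.

Finally, $Qh(Z)c_w=0$ and $c_w=Pu+QWP(PWP)^{-1}Pu$. Therefore

$$QCc_w=Q(C-h(Z))Pu+Q(C-h(Z))D^{-1}\,(DQWP)\,(PWP)^{-1}Pu .$$

This vector has norm at most $K\|Pu\|/n$. By Equation 2.5 the excess variance is at most $K\|Pu\|^2/n^2$. Since $\operatorname{var}(c_*)\ge(\min h)\|Pu\|^2$, Result 1 is proved.

## 5 The Simplest Case of a Mismatch: The Leading Coefficient

The assumptions of Result 2 are in force from here on, and constants may depend on $f$, $w$ and $\tau$. This section sets up the limit used in both parts and proves part (a).

**Removal of the singularities.** Let $y$ be a unit vector in the span of the $\phi_k$ with $k\ge n-1$. It annihilates polynomials of degree less than $n-1$, so Taylor's theorem gives

$$\Big|\sum_jy_je^{ij\omega}\Big|\le\sqrt q\,\frac{(q|\omega|)^{n-1}}{(n-1)!}.$$

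This is exponentially small in $q$ for $|\omega|\le\delta$, if $\delta>0$ is a sufficiently small constant.

For $k\ge n/2$, Equation 2.6 gives $4a_k^2\le1-\tau^2/4+o(1)$. After reducing $\delta$, there is thus a constant $\alpha<1$ with $a_k+a_{k+1}\le\alpha|x_j|$ whenever $k\ge n/2$, $|x_j|\ge1-\delta$ and $q$ is large. For these $k$ and $j$ the recurrence gives

$$\max_{l\ge k}|\phi_l(j)|\le\alpha\max_{l\ge k-1}|\phi_l(j)| .$$

Iteration shows that $y_j$ is exponentially small for $|x_j|\ge1-\delta$.

Take $\delta<\min(\omega_c,1-\beta)$. Modify $f$ on $|\omega|<\delta$ and $w$ on $|x|>1-\delta$, keeping both even, so that $f$ is positive and $C^3$ everywhere and $w$ is positive and Lipschitz on $[-1,1]$. This leaves $\rho$ unchanged.

The original $f$ is integrable, and the original $W^{-1}$ grows at most polynomially with $q$. So the modification changes $Cy$ and $W^{-1}y$ by exponentially small amounts, uniformly in $y$. By Equation 2.3 it changes $c_w$ and $c_*$ by exponentially small amounts when $\|u\|=1$.

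In part (a) both filters lie in the span considered above, and in part (b) their difference does. By Equation 2.5, neither limit is affected. The modified $f$ and $w$ are used in the rest of the proof.

**The limit near degree $n$.** Identify $\phi_{n+k}$ with $z^k$ in $L^2$ of the unit circle, where $z=e^{i\theta}$ and the measure is $d\theta/2\pi$. Matrices are extended by zero, and their convergence will mean strong convergence. The projection $Q$ converges to the projection $P_+$ onto the Hardy space $H^2$. Since $a_{n+k}\to\beta/2$ for fixed $k$, the matrix $X$ converges to multiplication by

$$x=\beta\cos\theta=\frac{\beta(1+z^2)}{2z}.\tag{5.1}$$

Polynomial approximation gives $g(X)\to g(x)$ for continuous $g$. The same holds if $g$ is bounded and continuous except at zero. Indeed, its difference from a continuous function is then dominated by a continuous bump of bounded height and arbitrarily narrow support.

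Any continuous even $f$ can be written as $h(\tau^2/(\tau^2+\sin^2(\omega/2)))$ with $h$ continuous on $[0,1]$. Replacing $\tau$ by $t$ changes this function uniformly by $o(1)$. Approximating $h$ by polynomials in Equation 4.11 shows that $(C-h(Z))\phi_{n+k}\to0$ for each fixed $k$. Hence

$$C\longrightarrow F(x):=f(\omega(x)).\tag{5.2}$$

Both filters can now be treated together. Let $(V,v)$ stand for either $(W^{-1},1/w)$ or $(C,F)$. The inverses of $QVQ$ are uniformly bounded, and $QVQy\to P_+(vy)$ for $y\in H^2$. So if vectors $b_q$ in the range of $Q$ converge to $b$, then

$$(QVQ)^{-1}b_q\longrightarrow\text{the unique }y\in H^2\text{ with }P_+(vy)=b.\tag{5.3}$$

The function $v$ is positive and Lipschitz in $\theta$. For $F$ this follows from $\cot(\omega(x)/2)=\beta|\sin\theta|/\tau$. Define its Szegő factor by

$$\log\frac{v(0)}{v(x)}=\sum_{l\ge0}\gamma_l\cos2l\theta,\qquad E_v(z)=\exp\Big(\tfrac12\sum_{l\ge0}\gamma_lz^{2l}\Big).\tag{5.4}$$

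Then $|E_v|^2=v(0)/v$ on the circle. Privalov's theorem states that harmonic conjugation preserves Hölder continuity of any order strictly between zero and one. Thus $\log E_v$ is Hölder continuous of order $3/4$ on the closed disc. At $z=\pm i$ it is real and has real part zero, so $\log E_v(\pm i)=0$.

**Proof of part (a).** Up to a scale factor, the leading coefficient corresponds to $u=\phi_{n-1}$, which is identified with $z^{-1}$. By Equations 2.3 and 5.3, the filter converges to the unique $c\in z^{-1}+H^2$ with $P_+(vc)=0$. Since $vE_v=v(0)/\overline{E_v}$, this limit is $z^{-1}E_v(z)/E_v(0)$. Equation 5.2 then gives

$$\operatorname{var}(c_w)\to\frac{\langle Fw\rangle}{\exp\langle\log w\rangle},\qquad \operatorname{var}(c_*)\to\exp\langle\log F\rangle .$$

The quotient of these limits is Equation 3.6.

## 6 The Case of the Smoothing Filter

Now let $q$ and $n$ be odd, and put $m=(q+1)/2$ and $u=e_m$. The vector $Pu$ is spread over all the even degrees below $n$, so a further argument is needed.

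**The scale of the correction.** Since $Xu=0$ and $\phi_n(m)=0$, Equation 2.8 gives

$$XPu=\kappa\phi_n,\qquad \kappa=a_n\phi_{n-1}(m)=-a_{n+1}\phi_{n+1}(m).\tag{6.1}$$

For even $k<n$, the recurrence at $x=0$ gives

$$q\,a_{k+1}^2\phi_k(m)^2=\frac{a_1^2a_3^2\cdots a_{k+1}^2}{a_2^2a_4^2\cdots a_k^2}.$$

The factors $l^2/(4l^2-1)$ of the $a_l^2$ contribute $((k+1)!!/k!!)^2/(2k+3)$. By Wallis's formula this is $1/\pi+O(1/(k+1))$.

The logarithms of the remaining factors have second differences $O(q^{-2})$. Their alternating sum is therefore the average of the two end terms plus $O(1/q)$, so they contribute $\sqrt{1-k^2/q^2}\,(1+O(1/q))$. Thus, uniformly for even $k<n$,

$$q\,\phi_k(m)^2=\frac{4+O(1/(k+1))}{\pi\sqrt{1-k^2/q^2}},\qquad\text{and in particular}\qquad q\kappa^2\to\frac\beta\pi .\tag{6.2}$$

The next aim is to show, for both choices of $V$, that

$$\kappa^{-1}QVPu\longrightarrow P_+\frac{v(x)-v(0)}{x}.\tag{6.3}$$

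For $V=W^{-1}$ put $g(x)=(v(x)-v(0))/x$, with $g(0)=0$. This function is bounded and continuous away from zero. Equation 6.1 gives $QVPu=\kappa Qg(X)\phi_n$, and Equation 6.3 follows.

**Equation 6.3 for the covariance matrix.** Take $k=n\pm1$ and $|j-m|\le2q^{1/4}$ in Equation 2.7. Both coefficients on the left are $\tfrac14q^2(1+O(q^{-3/2}))$.

The transfer matrices of this recurrence are therefore within $O(q^{-3/2})$ of a matrix independent of $j$. That matrix is conjugate, with bounded condition number, to a rotation through an angle tending to $\omega_c\in(0,\pi)$. Products of $O(q^{1/4})$ transfer matrices are thus bounded. Using the symmetry of $\phi_k$ to start the recurrence gives

$$|\phi_k(m+l)|\le K|\kappa|\quad(|l|\le2q^{1/4}),\qquad \frac{\phi_k(m+l)}{\phi_k(m)}\to\cos l\omega_c\quad(l\text{ fixed}).\tag{6.4}$$

Define the Chebyshev matrices $S_0=I$, $S_1=I-T/2$ and $S_{l+1}=2S_1S_l-S_{l-1}$. They have norm at most one, and $S_lu=(e_{m+l}+e_{m-l})/2$ for $l<m$. Put

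$$d_l=[S_1,P]S_lu=\frac1{8t^2}\,T[G,P]\,TS_lu .$$

The matrix $G$ preserves symmetry and connects degrees differing by at most two. For a symmetric vector $y$, therefore,

$$[G,P]y=(\phi_{n+1}^TG\phi_{n-1})\big(\phi_{n+1}\phi_{n-1}^Ty-\phi_{n-1}\phi_{n+1}^Ty\big).$$

By Equation 4.7, the scalar in front is $-a_na_{n+1}+O(1/n)$, which tends to $-\beta^2/4$. Equation 6.4 now shows that $\|d_l\|\le K|\kappa|$ for $l\le q^{1/4}$.

For fixed $l$, Equations 6.1 and 6.4 give

$$\kappa^{-1}\phi_{n\mp1}^TTS_lu\to\pm\frac{8\tau^2}{\beta}\cos l\omega_c .$$

Also $T\to4\tau^2/(1-x^2)$ by Equation 5.2. Hence

$$\kappa^{-1}d_l\to-\frac{2\tau^2x}{1-x^2}\cos l\omega_c=\frac{\cos\omega(x)-\cos\omega_c}{x}\cos l\omega_c .\tag{6.5}$$

The vectors $y_l=[S_l,P]u$ satisfy $y_0=0$, $y_1=d_0$ and $y_{l+1}=2S_1y_l-y_{l-1}+2d_l$. Induction with Equation 6.5 gives

$$\kappa^{-1}y_l\to\frac{\cos l\omega(x)-\cos l\omega_c}{x}.\tag{6.6}$$

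In terms of the Chebyshev polynomials $U_l$ of the second kind,

$$y_l=U_{l-1}(S_1)d_0+2\sum_{k=1}^{l-1}U_{l-1-k}(S_1)d_k .$$

Since $\|U_l(S_1)\|\le l+1$, it follows that $\|y_l\|\le Kl^2|\kappa|$ for $l\le q^{1/4}$.

Let $C_l$ be the matrix of Equation 2.2 for the function $\cos l\omega$. It agrees with $S_l$ outside the first and last $l$ rows. By the localization in Section 5, $QC_lPu$ differs from $QS_lPu=Qy_l$ by an exponentially small amount when $l\le q^{1/4}$. For larger $l$, Equation 6.2 gives $\|QC_lPu\|\le1\le Kl^2|\kappa|$. So $\|QC_lPu\|\le Kl^2|\kappa|$ for all $l$.

Write $f=\sum_{l\ge0}f_l\cos l\omega$. Because $f$ is $C^3$, the sum $\sum l^2|f_l|$ is finite. Dominated convergence applied to Equation 6.6 proves Equation 6.3 for $V=C$.

**Proof of part (b).** By Equation 5.1 and the Hölder bound, the functions $(E_v-1)/x$ and $(E_v^{-1}-1)/x$ are analytic in the disc, vanish at $z=0$, and are $O(|1+z^2|^{-1/4})$. Both therefore belong to $zH^2$. Consequently

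$$P_+\left[v\,\frac{E_v-1}{x}+\frac{v-v(0)}x\right]=v(0)\,P_+\overline{\left(\frac{E_v^{-1}-1}{x}\right)}=0 .$$

Equations 2.3, 5.3 and 6.3 now show that the filter belonging to $V$ satisfies $\kappa^{-1}(c-Pu)\to(E_v-1)/x$.

Put $\Phi=E_{1/w}/E_F$, so that $|\Phi|^2=\rho$. Subtracting the two limits and using $F|E_F|^2=f(\omega_c)$ gives

$$\kappa^{-2}\operatorname{var}(c_w-c_*)\to\frac{f(\omega_c)}{2\pi}\int_0^{2\pi}\frac{|\Phi-1|^2}{x^2}\,d\theta .\tag{6.7}$$

The evaluation of this integral is a case of the Richter-Sundberg formula [16], and it has a short direct proof. On the circle,

$$|\Phi-1|^2=\rho-1-\log\rho-2\operatorname{Re}(\Phi-1-\log\Phi).$$

The function $(\Phi-1-\log\Phi)/x^2$ is analytic in the disc and is $O(|1+z^2|^{-1/2})$, so it belongs to $H^1$. It vanishes at $z=0$ and therefore has mean zero on the circle. Equations 2.5, 6.2 and 6.7 now give Equation 3.7, which completes the proof of Result 2.

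## 7 The Tradeoff Between Noise Reduction and Smoothness

This section concerns the midpoint filter in the limit of Result 2(b). As in [3], the subscripts $0$, $1$ and $2$ denote the weights $1$, $1-|x|$ and $1-x^2$. Among all unbiased filters, $r_0$ is the least value of $r$. Likewise $s_2$ is the least value of $s$, because $TY$ preserves degree.

The leading terms are found first. Equation 2.7 at $j=m$ gives $u^TT\phi_k=4k(k+1)\phi_k(m)/(q^2-1)$. Section 6 gives $\|QTPu\|=O(|\kappa|)$. Hence

$$r_0=\sum_{k<n}\phi_k(m)^2,\qquad s_0=\sum_{k<n}\frac{2k(k+1)}{q^2-1}\phi_k(m)^2+o(1).$$

By Equation 6.2 these are Riemann sums over even $k$, and

$$r_0\to\frac{\omega_c}\pi,\qquad s_0\to\frac{\omega_c-\sin\omega_c}{\pi}.\tag{7.1}$$

For $0\le\lambda\le1$, the criterion $(1-\lambda)r+\lambda s/(2\tau^2)$ corresponds to the spectrum $1-\lambda+\lambda\sin^2(\omega/2)/\tau^2$. Its matched weighting function is a weighted harmonic mean of the constant and quadratic ones:

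$$w_\lambda(x)=\frac{1-x^2}{1-(1-\lambda)x^2}.\tag{7.2}$$

The required averages are elementary. For $0\le b<1$, the average of $1/(1-b\cos^2\theta)$ is $1/\sqrt{1-b}$. Integration in $b$ shows that the average of $-\log(1-b\cos^2\theta)/\cos^2\theta$ is $2-2\sqrt{1-b}$. With $\sigma_k=\sqrt{1-b_k}$, it follows that

$$\rho=\frac{1-b_1\cos^2\theta}{1-b_2\cos^2\theta}\quad\text{gives}\quad\beta^2\left\langle\frac{\rho-1-\log\rho}{x^2}\right\rangle=\frac{(\sigma_1-\sigma_2)^2}{\sigma_2}.$$

Put $\sigma=\sqrt{\lambda+(1-\lambda)\tau^2}$, which runs from $\tau$ to $1$. Applied to $w_\lambda$ with $f=1$ and with $f=1-\cos\omega$, Result 2 gives

$$q(r-r_0)\to\frac{(\sigma-\tau)^2}{\pi\beta\sigma},\qquad q(s-s_2)\to\frac{2\tau^2(1-\sigma)^2}{\pi\beta\sigma}.\tag{7.3}$$

This curve is the best possible tradeoff at order $1/q$. By Result 2, $w_\lambda$ minimizes the combined criterion over all unbiased filters to within $o(1/q)$. So for $0<\lambda<1$, no sequence of unbiased filters can lower one limit in Equation 7.3 without raising the other. This includes filters that do not come from a weighting function.

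The two ends of the curve compare the constant and quadratic weights:

$$q\Big(1-\frac{r_0}{r_2}\Big)\to\frac{(1-\tau)^2}{\beta\,\omega_c},\qquad q\Big(\frac{s_0}{s_2}-1\Big)\to\frac{2\tau(1-\tau)^2}{\beta(\omega_c-\sin\omega_c)}.\tag{7.4}$$

Equations 6.1 and 6.2 of [3], which are stated there without derivation, give $(1-\tau)^2/(2\tau)$ and $3(1-\tau)^2/(2\tau^2)$ for these limits. Equation 7.4 accounts for their factor $(1-\tau)^2$ and shows that both are correct up to a factor $1+O(\tau^2)$ as $\tau\to0$.

For Turton's triangular weights and $f=1-\cos\omega$, the mismatch is $\rho=1/(1+|x|)$. Two integrations by parts give

$$\beta^2\left\langle\frac{\rho-1-\log\rho}{x^2}\right\rangle=\frac2\pi\int_0^{\pi/2}\frac{\beta^2\sin^2\theta\,d\theta}{(1+\beta\cos\theta)^2}=\frac2\pi\left(\beta-\frac\pi2+\int_0^{\pi/2}\frac{d\theta}{1+\beta\cos\theta}\right).$$

The last integral equals $\omega_c/(2\tau)$. Therefore

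$$q\Big(\frac{s_1}{s_2}-1\Big)\to\frac{2\tau^2}{\beta(\omega_c-\sin\omega_c)}\left(\frac{2\beta}\pi+\frac{\omega_c}{\pi\tau}-1\right)>0.\tag{7.5}$$

In this regime the approximations 6.2 and 6.4 of [3] would put the relative loss of the triangular weights at order $1/q^2$. Its true order is $1/q$, the same as for constant weights.

## 8 Conclusion

Oxby's quadratic weights are one instance of a general rule for the high-degree S-G filter. Each residual is weighted by the reciprocal of the noise spectrum at the frequency with which the first omitted Gram polynomial oscillates at that position. For the positive smooth spectra of Result 1, this diagonal weighting does the work of the full inverse covariance matrix, apart from a relative excess variance of at most $K/n^2$.

When the degree is proportional to the window length, Result 2 shows that, within its class of weights, the rule is the only one on $[-\beta,\beta]$ that attains full efficiency. It also gives the cost of each alternative. The constant $K$ has not been evaluated, so these results give no numerical guarantee for quadratic or quartic fits.
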